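# Sharp information thresholds for the extended Bayesian information criterion in the Cox model

Claude

*Autonomous unpublished manuscript*

**Abstract** In the Cox model with about $n^\kappa$ features, the extended Bayesian information criterion (EBIC) is known to be selection consistent for $\gamma>1-1/(2\kappa)$ when the smallest sparse eigenvalue of the information matrix grows polynomially faster than $\sqrt n$. We determine how far this requirement can be lowered. We consider time-independent covariates, a fixed number $p_0$ of relevant features, a bounded linear predictor, a positive chance of complete follow-up, and a search over all models of size at most $Cp_0$. Under a Lindeberg-type condition, information of order $\ln n$ is enough. For $\kappa>1$ and $1-1/(2\kappa)<\gamma\le1$, it suffices that the eigenvalue times the square of the smallest nonzero coefficient exceeds
$$\frac{(1+2\gamma\kappa)^2}{1+2\gamma\kappa-2\kappa}\,\ln n$$
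by a fixed factor. An example with bounded covariates shows that no smaller constant works for all $p_0$ and $C$. The constant decreases in $\gamma$ and is unbounded at the lower end of the range, so a lighter penalty can require a stronger signal. If the Lindeberg-type condition is replaced by sub-Gaussian covariates, the critical order of the eigenvalue becomes $(\ln n)^2$.

**Keywords** Variable selection · Cox model · Extended Bayesian information criterion · Identifiability · Sharp threshold

## 1 Introduction

In gene expression studies with a survival endpoint, a relevant gene often has many strongly correlated companions. A selection criterion must then distinguish the true model from others that give almost the same risk score. How much information it needs for this is usually expressed through an eigenvalue or identifiability condition.

The EBIC of Chen and Chen (2008) was extended to the Cox model by Luo et al. (2015). For $p=O(n^\kappa)$ features, they proved selection consistency when $\gamma>1-1/(2\kappa)$. Their Assumption A3.1 requires the sparse eigenvalues of the information matrix to be at least of order $n^{2/3-\delta}$ for some $\delta<1/6$. They expected that it could be weakened, as in linear models. In their data analysis they took $\gamma$ just above $1-1/(2\kappa)$. Later work on information criteria for the Cox model concerns tuning parameter selection (Ni and Cai 2018) and forward regression (Hong et al. 2019).

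More is known in linear models. Chen and Chen (2008) and Luo and Chen (2013) require the separation between the true model and its competitors to grow faster than a logarithmic rate. Necessary and sufficient conditions for best subset selection that agree in order were obtained by Shen et al. (2013), Guo et al. (2020) and Gao and Aragam (2025). Pokarowski et al. (2022) describe the smallest admissible penalty as the usual default. The closest result to ours is due to Rognon-Vael et al. (2025). For Gaussian linear regression with fixed $p_0$, their sufficient condition depends on the penalty in the same way as the threshold displayed above, with a constant six times as large. Their necessary conditions do not contain the factor that diverges at the minimal penalty.

In this paper, we obtain the exact constant for the Cox model, under Assumptions B0–B2 below, and show by an example that the divergence is real. In the example, a group of irrelevant features replaces some relevant ones. Their average reproduces the missing signal, and each recovers most of its own penalty by fitting noise. The lighter the penalty, the more such features a competing model can afford. We also study how the threshold depends on the bound $Cp_0$ on the model size. For the degree of separation defined in Sect. 2, we find it exactly for small and for large $C$, and within an explicit factor in between. A second example shows that the condition familiar from linear models is insufficient in the Cox model, even with sub-Gaussian covariates.

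Section 2 contains the assumptions and the theorems. Section 3 discusses the choice of $\gamma$. Remarks on the assumptions and all proofs are in the Appendix.

## 2 Information thresholds for the EBIC in the Cox model

For each $n$, let $(T_i,T_i^c,z_i)$, $i=1,\dots,n$, be independent copies of $(T,T^c,z)$. The covariate vector $z\in\mathbb R^p$ is time-independent and has finite variances. The survival time $T$ and the censoring time $T^c\le1$ are independent given $z$, and $T$ has hazard $h_0(t)\exp(z^\top\beta_0)$. The function $H_0(t)=\int_0^th_0(u)\,du$ is fixed, with $0<H_0(1)<\infty$. The law of $(z,T^c)$ may depend on $n$.

We observe $z_i$, $X_i=\min(T_i,T_i^c)$ and $\delta_i=I(T_i\le T_i^c)$. With $Y_i(t)=I(X_i\ge t)$, the log partial likelihood is
$$\ell_n(\beta)=\sum_{i=1}^n\delta_i\Big(z_i^\top\beta-\ln\sum_{k=1}^nY_k(X_i)\exp(z_k^\top\beta)\Big).$$
For a model $s\subset\{1,\dots,p\}$,
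$$\mathrm{EBIC}_\gamma(s)=-2\sup_{\operatorname{supp}\beta\subset s}\ell_n(\beta)+|s|\ln n+2\gamma\ln\binom p{|s|}.$$
We allow $\gamma>1$.

Let $s_0=\operatorname{supp}\beta_0$, $p_0=|s_0|\ge1$ and $\beta_{\min}=\min_{j\in s_0}|\beta_{0j}|$. Fix $C>1$ and put $K=\lfloor Cp_0\rfloor$. The candidate models are those with $|s|\le K$. The EBIC is *selection consistent* if, with probability tending to one, $s_0$ is its unique minimizer among the candidates. It *fails* if, with probability tending to one, some candidate has a smaller value than $s_0$.

Write $w=\exp(z^\top\beta_0)$. The information matrix $\mathcal I$ of the whole sample is determined by
$$\|v\|_{\mathcal I}^2=v^\top\mathcal Iv=n\int_0^1\min_{c\in\mathbb R}E\big[Y(t)\,w\,(v^\top z-c)^2\big]\,dH_0(t).$$
Let $\mathcal V$ be the set of vectors with at most $K$ nonzero coordinates outside $s_0$. Define
$$\lambda_n=\inf_{v\in\mathcal V\setminus\{0\}}\frac{\|v\|_{\mathcal I}^2}{\|v\|_2^2},\qquad
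\Delta_n=\min_{|s|\le K,\ s_0\not\subset s}\ \inf_{\operatorname{supp}\beta\subset s}\frac{\|\beta-\beta_0\|_{\mathcal I}^2}{|s_0\setminus s|}.$$
The quantity $\Delta_n$ is the analogue of the degree of separation of Shen et al. (2013). Clearly $\Delta_n\ge\lambda_n\beta_{\min}^2$. For a random variable $\xi$, write $\|\xi\|_{(n)}=(E|\xi|^{\ln n})^{1/\ln n}$.

**Assumption B0** $\ln p/\ln n\to\kappa\in(0,\infty)$, and $s_0$ and the nonzero coefficients do not depend on $n$.

**Assumption B1** There are constants $B$ and $\pi_0>0$ such that $|z^\top\beta_0|\le B$ and $P(T^c=1\mid z)\ge\pi_0$ almost surely.

**Assumption B2** There is a sequence $\rho_n\to0$ such that
$$\|v^\top(z-Ez)\|_{(n)}\le\rho_n(\ln n)^{-1/2}\|v\|_{\mathcal I}\quad\text{for all }v\in\mathcal V.$$

Put
$$L=2\ln p,\qquad\theta=\gamma+\frac1{2\kappa},\qquad\omega=\theta-1.$$
The penalty of the EBIC is $(\theta+o(1))L$ per feature, and $\gamma>1-1/(2\kappa)$ means $\theta>1$. With $J=\max\{1,\lfloor C\omega/\theta\rfloor\}$, define
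$$c_+=\max\Big\{\theta,\frac{\theta^2}{\omega J}\Big\},\qquad c_-=\max\Big\{\theta,\frac{\theta^2}{\omega\max\{1,C\omega\}}\Big\}.$$

**Theorem 1** (Consistency under logarithmic information) *Under Assumptions B0–B2, if $\theta>1$ and $\liminf\Delta_n/L>c_+$, then the EBIC is selection consistent.*

**Theorem 2** (Lower bound) *Let $\kappa>0$, $\theta>1$, $C>1$ and $c<c_-$. There are $p_0$ and a sequence of Cox models with uniformly bounded covariates, satisfying B0–B2 and $\liminf\Delta_n/L>c$, in which the EBIC fails. If $C\omega\ge1$, the models can be chosen so that $\liminf\lambda_n\beta_{\min}^2/L>c$.*

Let $c^*$ be the infimum of the numbers $c$ for which B0–B2 and $\liminf\Delta_n/L>c$ imply selection consistency for every $p_0$.

**Corollary 1** (Exact thresholds) *Let $\theta>1$.*

*(i) If $C\le1/\omega$, then $c^*=\theta^2/(\theta-1)$.*

*(ii) If $C\ge(\theta/\omega)\lceil\theta/\omega\rceil$, then $c^*=\theta$.*

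*(iii) For every $C>1$, $c_-\le c^*\le c_+\le2\theta c_-$.*

*(iv) Let $\theta<2$. Under B0–B2, the condition*
$$\liminf\frac{\lambda_n\beta_{\min}^2}{\ln n}>\frac{(1+2\gamma\kappa)^2}{1+2\gamma\kappa-2\kappa}\tag{1}$$
*implies selection consistency for all $p_0$ and $C$. No smaller constant has this property.*

When $\gamma\le1$, part (i) covers every $C\le2\kappa$. The threshold is lower for large $C$ because a bound on $\Delta_n$ then concerns more models and is a stronger assumption. Its value in (ii) is the one already needed with independent features. We have not determined $c^*$ exactly between the ranges in (i) and (ii).

Theorem 2 may use a large $p_0$, but the effect is present with one relevant feature.

**Theorem 3** (One relevant feature) *Let $\theta>1$, $p_0=1$ and $K\le1/\omega$, and put $c_K=(\sqrt K+\sqrt{\theta-K\omega})^2$. Under B0–B2, the EBIC is selection consistent if $\liminf\Delta_n/L>c_K$. For every $c<c_K$, it fails in a sequence of models with uniformly bounded covariates that satisfies B0–B2 and $\liminf\Delta_n/L>c$.*

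Finally, we consider what happens without B2. Let $\mu_n=\max\{1,\max_j\|z_j-Ez_j\|_{(n)}\}$.

**Theorem 4** (Effect of the covariate tails) *(i) Under B0 and B1, if $\theta>1$ and $\lambda_n/(\mu_n^2\ln n)\to\infty$, then the EBIC is selection consistent.*

*(ii) Let $\kappa>0$, $C>1$ and $1\le m_n\le(n/\ln n)^{1/2}$. There are a constant $c>0$ and models satisfying B0 and B1, with $p_0=1$, $\mu_n\le2m_n$ and $\lambda_n\ge c\,m_n^2\ln n$, in which the EBIC fails for every $\gamma$. With probability tending to one, the same eigenvalue bound holds for the observed information at $\beta_0$. The covariates have variances bounded away from $0$ and $\infty$, and they are uniformly sub-Gaussian when $m_n=(\ln n)^{1/2}$.*

Thus the critical order of $\lambda_n$ is $\ln n$ for bounded covariates and $(\ln n)^2$ for sub-Gaussian ones. In particular, $\Delta_n/\ln n\to\infty$ does not by itself give selection consistency in the Cox model.

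## 3 Implications for the choice of $\gamma$

For fixed $C$, the threshold $c^*=\theta^2/(\theta-1)$ is strictly decreasing on $1<\theta\le1+1/C$, and it tends to infinity as $\theta\downarrow1$. For the mBIC-type choice $\gamma=1$, the right side of (1) is $(1+2\kappa)^2$. In comparison, $\gamma=2-1/(2\kappa)$ gives $\theta=2$, and Theorem 1 then requires only $\liminf\Delta_n/\ln n>8\kappa$, for every $C$. This choice doubles the minimal penalty, which recalls the rule of Birgé and Massart (2007) for prediction risk.

Table 1 evaluates $c^*$ at tuning values considered by Luo et al. (2015). For their data set we put $\kappa=\ln7399/\ln240$.

**Table 1** Critical values of $\Delta_n/(2\ln p)$

| Setting | $\gamma$ | $\theta$ | Range of $C$ | $c^*$ |
|---|---|---|---|---|
| Simulations, $\kappa=1.25$ | 0.8 | 1.2 | $C\le5$ | 7.2 |
| Simulations, $\kappa=1.25$ | 1 | 1.4 | $C\le2.5$ | 4.9 |
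| Lymphoma data | 0.7 | 1.0076 | $C\le131$ | 133.8 |
| Lymphoma data | 1 | 1.3076 | $C\le3.25$ | 5.6 |

These are asymptotic worst-case values for exact minimization of the EBIC. They do not predict its performance on a particular data set or along a Lasso path. They do show that taking $\gamma$ just above its lower bound does not, in general, minimize the signal needed for correct selection.

## Appendix A: remarks on the assumptions

**Remark on Assumption B1.** There is a constant $a_0>0$ with $a_0\le wE[Y(t)\mid z]\le e^B$ for $t\le1$. Hence
$$a_0H_0(1)\,n\operatorname{var}(v^\top z)\le\|v\|_{\mathcal I}^2\le e^BH_0(1)\,n\operatorname{var}(v^\top z).\tag{2}$$
Our setting is narrower than that of Luo et al. (2015) in three respects. The covariates are time-independent, the linear predictor is bounded, and the chance of complete follow-up is bounded below conditionally on $z$. On the other hand, we do not assume their stability condition A3.2, and Theorem 1 allows a singular information matrix.

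**Remark on Assumption B2.** This is a uniform counterpart of their Assumption A2, and it does not restrict correlations. If $z$ is any linear image of independent, standardized, uniformly sub-Gaussian variables, then (2) gives B2 with $\rho_n=O(n^{-1/2}\ln n)$.

**Remark on $\lambda_n$.** We take eigenvalues over the sets $s\cup s_0$, which are the sets to which A3.1 is applied in the proof of their Theorem 3. We use the population information. Under B0–B2, the proof of Lemma 2 shows that the observed information is $(1+o_P(1))\|v\|_{\mathcal I}^2$ uniformly on $\mathcal V$.

## Appendix B: proofs of the main results

Let $\Lambda(v)=\ell_n(\beta_0+v)-\ell_n(\beta_0)$. This function is concave and vanishes at $0$. Let $U(v)$ and $-I_n(v)$ be the first and second derivatives of $x\mapsto\Lambda(xv)$ at $0$. Given $v$, put $\eta_i=v^\top(z_i-Ez)$ and
$$A_j(t)=\sum_iY_i(t)w_i\eta_i^j,\qquad Q_n(t)=\min_c\sum_iY_i(t)w_i(\eta_i-c)^2=A_2(t)-\frac{A_1(t)^2}{A_0(t)},$$
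with $0/0=0$. Define
$$\hat H(t)=\sum_i\frac{\delta_iI(X_i\le t)}{A_0(X_i)},\qquad M_i(t)=\delta_iI(X_i\le t)-\int_0^tY_iw_i\,dH_0.$$
The $M_i$ are orthogonal martingales for the filtration in which all covariates are known at time $0$ (Fleming and Harrington 1991). Direct calculation gives
$$U(v)=\sum_i\int_0^1\Big(\eta_i-\frac{A_1}{A_0}\Big)dM_i=\sum_i\eta_i\big(\delta_i-w_i\hat H(X_i)\big),\qquad I_n(v)=\int_0^1Q_n\,d\hat H.\tag{3}$$
The martingale in (3) has jumps at most $2\max_i|\eta_i|$ and predictable variation $V_n(v)=\int_0^1Q_n\,dH_0$.

Under B1, the event $A_0(1)\ge a_0n/2$ has probability tending to one. On it, $\hat H-H_0$ equals the martingale $\int I(A_0\ge a_0n/2)A_0^{-1}\,d\sum_iM_i$, whose variance is $O(1/n)$. Doob's inequality gives
$$\sup_{t\le1}|\hat H(t)-H_0(t)|=o_P(1).\tag{4}$$

We use two known inequalities.

- A martingale starting at $0$, with jumps at most $g$ in absolute value, satisfies $P(M\ge a,\ \langle M\rangle\le b^2)\le\exp\{-a^2/(2ag+2b^2)\}$ (van de Geer 1995, Lemma 2.1).
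- For each $\varepsilon>0$ there are $x_0,g_0>0$ with the following property. If $S$ is a sum of independent centred variables bounded by $g$, $\operatorname{var}S=1$ and $x_0\le x\le g_0/g$, then $P(S>x)\ge\exp\{-(1+\varepsilon)x^2/2\}$. This is Kolmogorov's lower bound (Stout 1974, Theorem 5.2.2).

**Lemma 1** *Assume B0 and B1. Fix $R>0$, $r\ge0$ and a positive sequence $\varepsilon_n\to0$. Let $\mathcal G$ be a nonrandom set of $O(p^r)$ vectors, each satisfying $\|v\|_{\mathcal I}\le R\sqrt L$ and $\|v^\top(z-Ez)\|_{(n)}\le\varepsilon_n$. Then, uniformly over $v\in\mathcal G$,*

*(a) $\max_i|\eta_i|=o_P(1)$;*

*(b) $I_n(v)=\|v\|_{\mathcal I}^2+o_P(L)$;*

*(c) $U(v)\le\sqrt{rL}\,\|v\|_{\mathcal I}+o_P(L)$.*

*Proof* Call a quantity negligible if it is smaller than every power of $1/n$, uniformly in $v$. By Markov's inequality, $P(|\eta_1|>\sqrt{\varepsilon_n})\le\varepsilon_n^{(\ln n)/2}$, which is negligible. This proves (a). In the same way, $E|\eta_1|^jI(|\eta_1|>\sqrt{\varepsilon_n})$ is negligible for $j=1,2$.

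Fix $t$ and $\varepsilon>0$. By (2), $E\eta_1^2=O(L/n)$. Hence $EA_1(t)=O(\sqrt{nL})$ and $EA_2(t)=O(L)$, while $EA_0(t)\ge a_0n$. Truncate the $\eta_i$ at $\sqrt{\varepsilon_n}$. The summands of $A_2$ are then $O(\varepsilon_n)$, with total variance $O(\varepsilon_nL)$. Those of $A_1$ are $O(\sqrt{\varepsilon_n})$, with total variance $O(L)$. By Bernstein's inequality, each of the events
$$|A_0-EA_0|>\varepsilon n,\qquad|A_1-EA_1|>\varepsilon\sqrt{nL},\qquad|A_2-EA_2|>\varepsilon L$$
has negligible probability. Put $Q=EA_2-(EA_1)^2/EA_0$. It follows that $P(|Q_n(t)-Q(t)|>\varepsilon L)$ is negligible for each fixed $t$ and $\varepsilon$.

Both $Q_n$ and $Q$ are nonincreasing, $Q(0)=O(L)$, and $\int_0^1Q\,dH_0=\|v\|_{\mathcal I}^2$. Take upper and lower Riemann sums on a fixed, sufficiently fine grid with equal increments of $H_0$. This shows that
$$P\big(\big|V_n(v)-\|v\|_{\mathcal I}^2\big|>\varepsilon L\big)\ \text{ is negligible for every }\varepsilon>0.\tag{5}$$
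Since $Q_n$ is nonnegative and nonincreasing, $|I_n(v)-V_n(v)|\le Q_n(0)\sup_t|\hat H-H_0|$. With (4), this proves (b).

For (c), fix $\varepsilon>0$, put $\varepsilon''=\varepsilon^2/(2R^2)$, and choose $\varepsilon'>0$ with $4\varepsilon'(r+\varepsilon'')\le\varepsilon^2$. The event $\max_i|\eta_i|\le\sqrt{\varepsilon_n}$ is determined at time $0$. On it, apply the martingale inequality with
$$a=\sqrt{rL}\,\|v\|_{\mathcal I}+\varepsilon L,\qquad b^2=\|v\|_{\mathcal I}^2+\varepsilon'L,\qquad g=2\sqrt{\varepsilon_n}.$$
As $ag=o(L)$, for large $n$ we have
$$\frac{a^2}{2ag+2b^2}\ge\frac L2\cdot\frac{r\|v\|_{\mathcal I}^2+\varepsilon^2L}{\|v\|_{\mathcal I}^2+2\varepsilon'L}\ge(r+\varepsilon'')\ln p.$$
By (5), $P(U(v)\ge a)$ is at most $p^{-r-\varepsilon''}$ plus a negligible term. A union bound proves (c). □

**Lemma 2** *Assume B0–B2. There is a constant $C_1$ such that, with probability tending to one, $|U(v)|\le C_1\sqrt L\,\|v\|_{\mathcal I}$ for all $v\in\mathcal V$. For every fixed $R$,*
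$$\sup_{v\in\mathcal V,\ \|v\|_{\mathcal I}\le R\sqrt L}\Big|\Lambda(v)-U(v)+\tfrac12\|v\|_{\mathcal I}^2\Big|=o_P(L).\tag{6}$$
*Moreover, $\sup_{\operatorname{supp}v\subset s_0}\Lambda(v)=o_P(L)$.*

*Proof* The set $\mathcal V$ is a union of at most $p^K$ subspaces of dimension $K+p_0$. If $\|v\|_{\mathcal I}=0$, then $v^\top z$ is constant by (2), so such directions affect neither $\Lambda$ nor $U$. Modulo these directions, choose in each subspace an $\mathcal I$-orthogonal basis $(e_a)$ with $\|e_a\|_{\mathcal I}^2=L$.

By B2, Lemma 1 applies with $r=K$ to all the vectors $\pm e_a$ and $e_a+e_b$. Part (c) gives $|U(e_a)|\le(\sqrt K+1)L$ with probability tending to one. The first claim follows by linearity. Part (b) and polarization give $I_n(v)=(1+o_P(1))\|v\|_{\mathcal I}^2$ uniformly on $\mathcal V$. Part (a) gives $\max_i|\eta_i|=o_P(1)$ uniformly for $\|v\|_{\mathcal I}\le R\sqrt L$.

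For $0\le x\le1$, the quantity $-d^2\Lambda(xv)/dx^2$ is a sum, over the failures, of the variance of $\eta$ on the risk set under weights proportional to $w_ie^{x\eta_i}$. The normalized weights are within a factor $\exp(2\max_i|\eta_i|)$ of those at $x=0$. A variance is a minimum of weighted sums of squares, so the variances are within the same factor (compare Huang et al. 2013). Taylor's formula now gives (6).

Finally, Lemma 1(c) with $r=0$, applied to a basis for the vectors supported on $s_0$, gives $|U(v)|\le o_P(\sqrt L)\|v\|_{\mathcal I}$ for these vectors. By (6), $\Lambda(v)\le o_P(L)$ when $\|v\|_{\mathcal I}\le\sqrt L$, and $\Lambda(v)<0$ on the boundary of this set with probability tending to one. Concavity proves the last claim. □

*Proof of Theorem 1* Choose $\varepsilon_0>0$ such that $\Delta_n\ge(1+\varepsilon_0)c_+L$ for large $n$. For a candidate $s\ne s_0$, put $D=s_0\setminus s$, $q=|D|$ and $r=|s\setminus s_0|$. Its penalty exceeds that of $s_0$ by $(r-q)\theta L+o(L)$. There are only finitely many pairs $(D,r)$, so we fix one.

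*Step 1: localization.* Choose $R$ with $2C_1R-R^2<-p_0\theta-2$. By Lemma 2, with probability tending to one, $2\Lambda(v)\le-(p_0\theta+1)L$ for all $v\in\mathcal V$ with $\|v\|_{\mathcal I}=R\sqrt L$. By concavity, the same holds for larger $\|v\|_{\mathcal I}$.

Let $\mathcal B$ be the set of vectors $v=\beta-\beta_0$ with $\|v\|_{\mathcal I}\le R\sqrt L$, where $\beta$ vanishes on $D$ and has at most $r$ nonzero coordinates outside $s_0$. The supremum of $\Lambda$ over the true model is nonnegative. Hence, by (6), it suffices to find $\varepsilon_1>0$ such that, with probability tending to one,
$$\sup_{v\in\mathcal B}\big\{2U(v)-\|v\|_{\mathcal I}^2\big\}\le\big((r-q)\theta-\varepsilon_1\big)L.\tag{7}$$
There is nothing to prove if $\mathcal B$ is empty.

*Step 2: centring.* Fix $\varepsilon>0$. The set $\mathcal B$ is a union of at most $p^r$ pieces, each lying in one coordinate subspace of bounded dimension. Each piece contains an $\varepsilon\sqrt L$-net, for $\|\cdot\|_{\mathcal I}$, of bounded size. By Lemma 2, replacing $\mathcal B$ by the union of these nets changes the left side of (7) by at most $(2C_1+2R)\varepsilon L$. Split the union into a bounded number of classes, in each of which $\|v\|_{\mathcal I}^2$ varies by at most $\varepsilon L$.

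Let $\mathcal G$ be one class, and let $\bar v$ minimize $\|\cdot\|_{\mathcal I}$ on its convex hull. Put
$$\nu=\|\bar v\|_{\mathcal I},\qquad y=\Big(\max_{v\in\mathcal G}\|v\|_{\mathcal I}^2-\nu^2\Big)^{1/2}.$$
For $v\in\mathcal G$, minimality gives $(v-\bar v)^\top\mathcal I\bar v\ge0$, so $\|v-\bar v\|_{\mathcal I}\le y$.

The vector $\bar v$ need not be sparse. However, by B2 and the triangle inequality, Lemma 1 applies both to $\{\bar v\}$, with $r=0$, and to $\{v-\bar v:v\in\mathcal G\}$. Therefore $U(v)\le\sqrt{rL}\,y+o_P(L)$ on $\mathcal G$, and
$$\max_{v\in\mathcal G}\big\{2U(v)-\|v\|_{\mathcal I}^2\big\}\le F+\varepsilon L+o_P(L),\qquad F=2\sqrt{rL}\,y-y^2-\nu^2.$$
It remains to show that $F\le((r-q)\theta-\varepsilon_2)L$ for some $\varepsilon_2>0$ that does not depend on $\varepsilon$ or on the class.

*Step 3: averaging.* Always $F\le rL$. This settles the case $r>q\theta/\omega$, since then $r<(r-q)\theta$. It includes all overfitted models, for which $q=0$.

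Suppose now that $q\ge1$ and $r\le q\theta/\omega$. We use Maurey's sampling argument (Pisier 1981). Write $\bar v$ as the mean of a random element of $\mathcal G$, and let $\tilde v$ be the average of $J$ independent copies. Then
$$E\|\tilde v\|_{\mathcal I}^2\le\nu^2+y^2/J.$$
The vector $\beta_0+\tilde v$ is supported on a model that omits exactly the features $D$ from $s_0$ and has size at most $p_0-q+Jr$. This size is at most $K$. For $J=1$ this holds because $s$ is a candidate. For $J\ge2$ it follows from $Jr\le Cq$. Hence $\nu^2+y^2/J\ge q\Delta_n$.

Since $2\sqrt{rL}\,y\le r\theta L+y^2/\theta$, we obtain
$$F\le r\theta L-\nu^2-\frac\omega\theta y^2\le r\theta L-\min\Big\{1,\frac{J\omega}\theta\Big\}q\Delta_n\le(r-q)\theta L-\varepsilon_0q\theta L.$$
The last step uses $c_+\min\{1,J\omega/\theta\}=\theta$. Taking $\varepsilon$ small proves (7). □

The next lemma contains the main example.

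**Lemma 3** *Let $1\le q\le p_0$, $k=K-p_0+q$ and $1\le r\le k$ be integers. Let $y>0$ satisfy*
$$2y\sqrt r-y^2>(r-q)\theta.\tag{8}$$
*There are models with uniformly bounded covariates and $\beta_{\min}=1$, satisfying B0–B2, in which the EBIC fails and*
$$\liminf\frac{\Delta_n}L\ge\frac{ry^2}{qk},\qquad\liminf\frac{\lambda_n}L\ge\frac{ry^2}{q(K+1)}.$$

*Proof* Take $p=\lfloor n^\kappa\rfloor$, $h_0=1$ and $T^c=1$. Let $x_1,\dots,x_{p_0},\xi_{p_0+1},\dots,\xi_p$ be independent symmetric signs. Put
$$z_l=x_l,\quad\beta_{0l}=1\quad(l\le p_0),\qquad z_j=\frac{x_1+\dots+x_q}{\sqrt q}+d_n\xi_j,\quad\beta_{0j}=0\quad(j>p_0).$$
The law of $(x,X,\delta)$ does not depend on $n$. With $\sigma^2=P(\delta=1)$, define $d_n>0$ by $n\sigma^2d_n^2q/r=y^2L$, so that $d_n\to0$.

B0 and B1 hold. For $v\in\mathcal V$, the variable $v^\top z$ is a combination of at most $K+p_0$ independent signs. It is therefore bounded by $\sqrt{K+p_0}$ times its standard deviation, and B2 follows from (2).

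*The information.* Write $v=(u,g)$ with $u\in\mathbb R^{p_0}$. Put $W=\sum_jg_j$, and let $\tilde u$ be obtained by adding $W/\sqrt q$ to the first $q$ coordinates of $u$. The $\xi_j$ are independent of $(x,X,\delta)$, and $\int_0^1E[Y(t)w]\,dH_0=\sigma^2$. Thus
$$\|v\|_{\mathcal I}^2=n\,\tilde u^\top\Sigma_0\tilde u+n\sigma^2d_n^2\|g\|_2^2,\tag{9}$$
where $\Sigma_0$ is a fixed positive definite matrix. Denote its smallest eigenvalue by $a_1$.

Let $v=\beta-\beta_0$, where $\beta$ is supported on a candidate $s$ with $s_0\not\subset s$. If $s$ omits some $l$ with $q<l\le p_0$, then $\tilde u_l=-1$ and $\|v\|_{\mathcal I}^2\ge a_1n$. Otherwise $s$ omits between $1$ and $q$ of the first $q$ features and contains at most $k$ irrelevant ones. In that case
$$\|v\|_{\mathcal I}^2\ge n\min_W\Big\{a_1\Big(\frac W{\sqrt q}-1\Big)^2+\frac{\sigma^2d_n^2W^2}k\Big\}=(1-o(1))\frac{n\sigma^2d_n^2q}k.$$
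This proves the bound on $\Delta_n$.

For $v\in\mathcal V$ we have $\|u\|_2\le\|\tilde u\|_2+\sqrt K\|g\|_2$. So, for every $\varepsilon>0$,
$$\|v\|_2^2\le(1+1/\varepsilon)\|\tilde u\|_2^2+(1+(1+\varepsilon)K)\|g\|_2^2.$$
With (9) and $d_n\to0$, this proves the bound on $\lambda_n$.

*The competing model.* Put $\hat M_i=\delta_i-w_i\hat H(X_i)$ and $S_j=\sum_i\xi_{ij}\hat M_i$. By (4), the $\hat M_i$ are bounded by a constant with probability tending to one, and
$$n^{-1}\sum_i\hat M_i^2\to EM_1(1)^2=\sigma^2$$
in probability. Given all $(x_i,X_i,\delta_i)$, the $S_j$ are independent. Fix $0<\varepsilon<1$. By Kolmogorov's lower bound, on an event of probability tending to one, each $S_j$ exceeds $(1-\varepsilon)\sigma\sqrt{nL}$ with conditional probability at least $p^{-(1-\varepsilon)}$. Hence, with probability tending to one, at least $r$ of them do so.

Let $s$ consist of $r$ such features and the features $q+1,\dots,p_0$. Then $|s|\le K$. Give coefficient $\sqrt q/r$ to each of the former and $1$ to each of the latter. For the resulting $v=\beta-\beta_0$,
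$$v^\top z=\frac{\sqrt q\,d_n}r\sum_{j\in s\setminus s_0}\xi_j.$$
By (9) and (3), $\|v\|_{\mathcal I}^2=y^2L$ and $U(v)\ge(1-\varepsilon)y\sqrt r\,L$. The expansion (6) is uniform, so it applies to this data-dependent $v$. Lemma 2 yields
$$\mathrm{EBIC}_\gamma(s_0)-\mathrm{EBIC}_\gamma(s)\ge\big\{2(1-\varepsilon)y\sqrt r-y^2-(r-q)\theta-o_P(1)\big\}L.$$
By (8), the right side is positive with probability tending to one if $\varepsilon$ is small. □

*Proof of Theorem 2* First suppose that $c<\theta^2/(\omega\max\{1,C\omega\})$. Put $C'=\max\{C,1/\omega\}$ and
$$q=\Big\lfloor\frac{p_0(C-1)}{C'-1}\Big\rfloor,\qquad k=K-p_0+q,\qquad r=\min\{k,\lfloor q/\omega\rfloor\}.$$
Then $q\le p_0$. As $p_0\to\infty$, we have $k/q\to C'$ and $r/q\to1/\omega$.

Take $y=b\sqrt q$. The difference of the two sides of (8), divided by $q$, tends to
$$\frac{2b}{\sqrt\omega}-b^2-\Big(\frac1\omega-1\Big)\theta=\Big(\frac\theta{\sqrt\omega}-b\Big)\Big(b-\frac{2-\theta}{\sqrt\omega}\Big).$$
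This is positive for $b$ slightly below $\theta/\sqrt\omega$, because $\theta>1$. Also
$$\frac{ry^2}{qk}\to\frac{b^2}{\max\{1,C\omega\}}.$$
Fix $b$ close to $\theta/\sqrt\omega$, then fix a large $p_0$, and apply Lemma 3. If $C\omega\ge1$, then $q=p_0$ and $k=K$, so the bound on $\lambda_n$ has the same limit.

It remains to treat $c<\theta$. Choose $c'$ with $\max\{c,0\}<c'<\theta$. Take $p_0=1$, $\beta_{01}=1$, $h_0=1$ and $T^c=1$. With independent symmetric signs $\xi_j$, put $z_1=d_n\xi_1$ and $z_j=\xi_j$ for $j>1$, where $n(1-e^{-1})d_n^2=c'L$. B0–B2 hold as in Lemma 3. The matrix $\mathcal I$ is diagonal, and $\lambda_n$, $\Delta_n$ and $\|\beta_0\|_{\mathcal I}^2$ all equal $(c'+o(1))L$.

Lemma 1(c) with $r=0$ gives $U(\beta_0)=o_P(L)$. By Lemma 2,
$$\mathrm{EBIC}_\gamma(s_0)-\mathrm{EBIC}_\gamma(\emptyset)=(\theta-c'+o_P(1))L,$$
so the EBIC fails. □

*Proof of Corollary 1* Theorems 1 and 2 give $c_-\le c^*\le c_+$. In case (i), $J=1$ and both bounds equal $\theta^2/\omega$. In case (ii), $J\ge\theta/\omega$ and both equal $\theta$. Part (iii) follows from $J\ge\max\{1,C\omega/(2\theta)\}$.

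For (iv), the right side of (1) is $2\kappa\theta^2/\omega$. Sufficiency follows from $\Delta_n\ge\lambda_n\beta_{\min}^2$ and $c_+\le\theta^2/\omega$. Sharpness follows from Theorem 2 with $C=1/\omega>1$. □

*Proof of Theorem 3* Overfitted models are handled as in Theorem 1. For the others, $q=1$ and $0\le r\le K$. The function $r\mapsto\sqrt r+\sqrt{\theta-r\omega}$ is increasing on $[0,1/\omega]$. Hence there is $\varepsilon_0>0$ such that, for large $n$, every $v\in\mathcal B$ satisfies
$$b:=\|v\|_{\mathcal I}/\sqrt L\ge\sqrt r+\sqrt{\theta-r\omega}+\varepsilon_0.$$
Applying Lemma 1(c) directly to the net of Step 2 gives
$$2U(v)-\|v\|_{\mathcal I}^2\le\{r-(b-\sqrt r)^2+o_P(1)\}L\le\{(r-1)\theta-\varepsilon_0^2+o_P(1)\}L.$$
This proves (7).

For the converse, use Lemma 3 with $q=1$ and $r=k=K$. Condition (8) reads $(y-\sqrt K)^2<\theta-K\omega$, so $y^2$ can be taken arbitrarily close to $c_K$. □

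*Proof of Theorem 4* (i) For $v\in\mathcal V$,
$$\|v^\top(z-Ez)\|_{(n)}\le\mu_n\|v\|_1\le\mu_n\sqrt{(K+p_0)/\lambda_n}\,\|v\|_{\mathcal I}.$$
Thus B2 holds. Also $\Delta_n/L\to\infty$, so Theorem 1 applies.

(ii) Put $p=\lfloor n^\kappa\rfloor$, $a=25K$, $\pi=a\ln p/n$, $h_0=1/(6a)$ and $T^c=1$. Let $x$ be a symmetric sign, and let $\zeta_2,\dots,\zeta_p$ be independent Bernoulli$(\pi)$ variables, independent of $x$. Define
$$z_1=x,\qquad z_j=x-m_n\zeta_j\quad(j\ge2),\qquad\beta_0=(1,0,\dots,0)^\top.$$
B0 and B1 hold, $\mu_n\le2m_n$, and $1\le\operatorname{var}z_j\le1+m_n^2\pi=O(1)$. If $m_n^2=\ln n$, then $E\exp(z_j^2/8)\le e^{1/8}+\pi\sqrt n$, which is bounded.

*The information.* For $v=(u,g)\in\mathcal V$, put $\alpha=u+\sum_jg_j$. Then
$$v^\top z=\alpha x-m_n\sum_jg_j\zeta_j,\qquad\|v\|_2^2\le2\alpha^2+(2K+1)\|g\|_2^2.$$
Since $n\ge m_n^2\ln n$, it is enough to bound each form of the information below by a multiple of
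$$n\alpha^2+m_n^2(\ln n)\|g\|_2^2.\tag{10}$$
For $\|v\|_{\mathcal I}^2$, this follows from (2).

For the observed information, call subject $i$ a survivor if $X_i=1$, and a carrier of $j$ if $\zeta_{ij}=1$. Fix a set of $K$ irrelevant features. Let $G_\pm$ consist of the survivors with $x=\pm1$ who carry none of them. Let $G_j$ consist of the survivors with $x=1$ who carry only $j$ among them.

For large $n$, $|G_j|$ is binomial with mean at least $(a/3)\ln p$. By Chernoff's bound, it is below $(a/6)\ln p$ with probability at most $p^{-a/24}$. As $a/24>K$, with probability tending to one we have $|G_j|\ge(a/6)\ln p$ and $|G_\pm|\ge n/3$ for all such sets and all $j$ in them. On this event,
$$Q_n(1)\ge e^{-1}\min_c\Big[\frac n3\big\{(\alpha-c)^2+(\alpha+c)^2\big\}+\frac{a\ln p}6\sum_j(\alpha-c-m_ng_j)^2\Big],$$
where $j$ ranges over a set of $K$ irrelevant features containing the support of $g$. Now
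$$m_n^2g_j^2\le2(\alpha-c-m_ng_j)^2+2(\alpha-c)^2,\qquad2\alpha^2\le(\alpha-c)^2+(\alpha+c)^2.$$
So $Q_n(1)$ is at least a constant multiple of (10). The bound $I_n(v)\ge\hat H(1)Q_n(1)$ and (4) give the claim.

*Failure.* We have $P(\delta=1)\le eh_0<1/(2a)$. With probability tending to one, therefore, each $j\ge2$ has conditional probability $(1-\pi)^{\sum_i\delta_i}\ge p^{-1/2}$ of having no carrier among the failures. These events are conditionally independent given all $(x_i,X_i,\delta_i)$. So at least one such $j$ exists with probability tending to one, and by the preceding paragraph it has a surviving carrier.

The maximum partial likelihood estimator $\hat b$ in the model $\{1\}$ is consistent (Andersen and Gill 1982), and hence positive with probability tending to one. Use the coefficient $\hat b$ in the model $\{j\}$. Every numerator of the partial likelihood is unchanged, and every denominator is strictly smaller. The two models have the same penalty, so $\mathrm{EBIC}_\gamma(\{j\})<\mathrm{EBIC}_\gamma(\{1\})$ for every $\gamma$. □
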